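\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square,comma]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Network Granger Causality with Groups Larger than the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Granger causal networks are often reported among groups of variables, such as gene pathways or brain regions. Guarantees for the group lasso require more observations than a group has members. We show that far fewer suffice when the coefficient vectors of the groups have prescribed norms and random directions. Consider a stable vector autoregression on $p$ nodes, divided into $G$ large groups of size about $k$, with innovations uncorrelated across groups. The directed network among the groups is recovered exactly, by linear programming, from $O(\sqrt{\log G}/w)$ observations, where $w$ is the strength of the weakest edge. This number is optimal and does not grow with $k$. The result covers panels and single time series, needs no sparsity or irrepresentable condition, and persists when only a random fraction of the nodes is recorded. The parent groups of every individual node are recovered at the optimal sample size $\sqrt{k\log p}/w$. An unknown partition into a fixed number of groups is recovered from $\sqrt p$ replicates, up to logarithmic factors. The proofs rest on a system of Yule--Walker equations for the squared norms of the blocks of the autocovariance matrices. For arbitrary directions, a model of order $d\ge3$ can require $k^{1-2/d}$ observations.
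\end{abstract}

\section{Introduction}

We study how much time course data is needed to determine which groups of variables drive which others. A standard formulation uses Granger causality \citep{granger} in a vector autoregression (VAR),
\begin{equation}\label{var}
X^t=A^1X^{t-1}+\cdots+A^dX^{t-d}+\epsilon^t,\qquad X^t\in\RR^p .
\end{equation}
The $p$ coordinates, or nodes, fall into $G$ groups. Group $h$ is Granger causal for group $g$ at lag $l$ if the block $A^l_{[g][h]}$ is non-zero.

\citet{bsm} developed the theory of such network Granger causal (NGC) models for panel data. Suppose that the groups have size $k$ and that each node depends on $s$ of them. Under an irrepresentable condition, they show that the group lasso selects the correct groups once the number of replicates is large compared with $s(k+\log G)$. A term linear in $k$ is unavoidable for estimating the coefficients \citep{lounici}. Later work on single time series \citep{bm,han} and on graphs with vector-valued nodes \citep{kolar,tugnait} also reaches the network through estimates of individual coefficients.

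The object of interest, however, is often the network among the groups. The T-cell study of \citet{bsm} presents its findings in that form. A pathway or a neural population can have thousands of members, while an experiment has a few dozen observations. The coefficients then cannot be estimated, and the question is whether the network can still be found.

For a pair of groups, marginal dependence can be detected at such sample sizes \citep{lichen,ramdas}. Granger causality is a conditional notion, and conditioning on a group seems to require inverting its covariance matrix. The obstacle is real. In a regression on $k$ isotropic predictors, $\sqrt k$ observations suffice to estimate the explained variance \citep{dicker}. With an unknown covariance, the exponent of $k$ tends to one as the required error decreases \citep{kv}.

A practical alternative is to regress the Gram matrix of one group on those of the others. This idea goes back to the variance component regression of \citet{he} and the vector correlation of \citet{escoufier}. A Granger analysis of dissimilarity matrices is used in neuroscience \citep{goddard,kietzmann}. Partial correlations of this kind do not characterize conditional independence in general \citep{sr}. We are not aware of an earlier guarantee that they recover a Granger causal network.

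We prove such a guarantee when the coefficient vectors have generic directions. Assumptions of this type underlie random effects models, the trace method of \citet{janzing}, and models of neural populations with random couplings \citep{aljadeff}. For the latter, mean-field calculations have been used to infer coupling strengths from the dispersion of covariances \citep{dahmen} and from population power spectra \citep{vanmeegen}.

This paper has three main contributions. (i) We show that the squared norms of the autocovariance blocks satisfy Yule--Walker equations of their own, whose coefficients are the edge strengths of the network among groups. This holds with feedback loops and strong correlation between groups. (ii) We use these equations to determine the optimal sample size, up to constants, for recovering that network and for recovering the parent groups of every node. The first is $\sqrt{\log G}/w$ and does not involve $k$. The second is $\sqrt{k\log p}/w$ and concerns the same group sparsity pattern that the group lasso selects. (iii) We show that the groups themselves can be learned from about $\sqrt p$ replicates. A further lower bound shows that some assumption on the directions is necessary.

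\section{Model and Framework}\label{sec:model}

\textbf{Notation. } The groups $\cG_1,\ldots,\cG_G$, $G\ge2$, partition $\{1,\ldots,p\}$. Their sizes are $k_g$, with $k=\min_gk_g$, and $P_g$ is the coordinate projection onto $\cG_g$. The subscript $[g]$ selects the indices in $\cG_g$, and $M_{i:}$ is row $i$ of a matrix $M$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_\infty$ for the largest absolute entry. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$.

A number $K\ge1$ is fixed throughout. Unless stated otherwise, positive constants $c,C,C_0,C_1$ depend only on $K$ and $d$. The symbols $O(x)$ and $O_\infty(x)$ stand for quantities bounded by $Cx$ in $\|\cdot\|$ and $\|\cdot\|_\infty$, respectively.

\medskip\noindent\textbf{NGC models with generic directions. } The innovations in \eqref{var} are independent $N(0,\Sigma_\epsilon)$ vectors, with $\Sigma_\epsilon$ unknown. The integer $d$ is a known upper bound on the order. We assume the following.

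\begin{itemize}
\item[\textbf{(A1)}] $k_g\le Kk$ for all $g$, and the eigenvalues of $\Sigma_\epsilon$ lie in $[1/K,K]$.
\item[\textbf{(A2)}] $A^l_{i[h]}=(v^l_{ih}/k_h)^{1/2}\,\xi^l_{ih}$, where the numbers $v^l_{ih}\ge0$ are deterministic and the vectors $\xi^l_{ih}\in\RR^{k_h}$ are independent. Either each is uniform on the sphere of radius $\sqrt{k_h}$, or each has independent centered coordinates of variance one and sub-Gaussian norm at most $K$.
\item[\textbf{(A3)}] $\sum_{l,h}v^l_{ih}\le K$ for every node $i$, and $\sum_{l,g}W^l_{gh}\le K$ for every group $h$, where
\[
W^l_{gh}=\frac{1}{\sqrt{k_gk_h}}\sum_{i\in\cG_g}v^l_{ih}=\frac{\EE\|A^l_{[g][h]}\|_F^2}{\sqrt{k_gk_h}} .
\]
\end{itemize}

The $G\times G$ matrices $W^1,\ldots,W^d$ form the \emph{aggregated network}. In the spherical case of (A2), the group support of every row and all the norms $\|A^l_{i[h]}\|$ are prescribed, and only the directions are random. Nodes of one group may have different parents. The second case allows any fixed proportion of zeros inside an active group, so the groups may be misspecified in the sense of \citet{bsm}. Assumption (A3) bounds the total incoming and outgoing effects.

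Put $\bA=[A^1:\cdots:A^d]$ and $\cA(z)=I-\sum_lz^lA^l$. We call the system \emph{$K$-stable} if $\|\bA\|\le K$ and $\|\cA(z)^{-1}\|\le K$ for all complex $|z|\le1$. Denote this event by $\cS$. A statement holds \emph{with probability $1-\delta$ on $\cS$} if the probability that $\cS$ occurs and the statement fails is at most $\delta$. For $0<\delta<1/2$, set
\[
\eta=\sqrt{\log(p/\delta)/k}.
\]
For example, take Gaussian coefficients and $K\ge2$. Then $\PP(\cS)\ge1-\delta$ if $\eta$ and the row and column sums of the entry variances are below a small constant \citep{bvh}. Our results use only $\cS$, and do not require weak coupling.

Given $\bA$, we observe $n\ge1$ independent stationary replicates of \eqref{var} at times $1,\ldots,T$, where $T>2d$. The effective sample size is $N=n(T-2d)$, which is at least $nT/(2d+1)$.

\medskip\noindent\textbf{Aggregated NGC estimates. } Let $\Gamma(m)=\EE[X^t(X^{t-m})'\mid\bA]$. Define $G\times G$ matrices $R(m)$ and row vectors $r_i(m)\in\RR^G$ by
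\[
R(m)_{gh}=\frac{\|\Gamma(m)_{[g][h]}\|_F^2}{\sqrt{k_gk_h}},\qquad
r_i(m)_h=\sqrt{k/k_h}\;\|\Gamma(m)_{i[h]}\|^2 .
\]
Then $R(-m)=R(m)'$. For $0\le m\le2d$, let $\cX_{m,h}$ be the $N\times k_h$ matrix with one row $(X^{t-m}_{[h]})'$ for each replicate and each $2d<t\le T$. Let $x_i\in\RR^N$ be the column belonging to node $i$ when $m=0$.

Let $\cT$ be the space of matrices $I_n\otimes B$ with $B$ symmetric Toeplitz of order $T-2d$. Let $\Pi$ be the orthogonal projection onto the complement of $\cT$. Applied to a Gram matrix, $\Pi$ subtracts from each within-replicate entry the average of all such entries with the same time difference. Set
\[
Z_{m,h}=\frac{\Pi(\cX_{m,h}\cX_{m,h}')}{\sqrt{k_h}},\qquad
\hat R(m)_{gh}=\frac{\langle Z_{0,g},Z_{m,h}\rangle}{N^2},\qquad
\hat r_i(m)_h=\frac{\sqrt k\;x_i'Z_{m,h}x_i}{N^2},
\]
and $\hat R(-m)=\hat R(m)'$. Given row vectors $y(1),\ldots,y(2d)\in\RR^G$, consider the linear program
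\begin{equation}\label{lp}
\min_{\theta^1,\ldots,\theta^d\in\RR^G}\ \sum_{l=1}^d\|\theta^l\|_1
\quad\text{subject to}\quad
\max_{1\le m\le2d}\Big\|y(m)-\sum_{l=1}^d\theta^l\hat R(m-l)\Big\|_\infty\le\lambda .
\end{equation}
With $y(m)=\hat R(m)_{g:}$, any solution defines $\hat W^l_{g:}=\theta^l$. With $y(m)=\hat r_i(m)$, any solution defines $\hat v^l_{ih}=\sqrt{k_h/k}\,\theta^l_h$. Program \eqref{lp} is a Dantzig selector \citep{ct}, of the kind that \citet{han} apply to the ordinary Yule--Walker equations.

\section{Estimation Consistency of Aggregated NGC Estimates}\label{sec:est}

The error rates for the two estimates are
\[
\zeta_1=\frac{\sqrt{\log(G/\delta)}}{N}+\eta,\qquad
\zeta_2=\frac{\sqrt{k\log(p/\delta)}}{N}+\eta .
\]
Put $\kappa=1$ if $\Sigma_\epsilon$ is block diagonal with respect to the groups. This includes the case $\Sigma_\epsilon=\sigma^2I$ of \citet{bsm}. Otherwise put $\kappa=\sqrt s$, where $s\ge1$ bounds the number of non-zero entries in each row of $[W^1:\cdots:W^d]$. The proofs for this section are in Appendix~\ref{app:main}.

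\begin{thm}\label{thm:est}
Assume (A1)--(A3). There are constants $C_0,C_1\ge1$ such that each of the following holds with probability $1-\delta$ on $\cS$.
\begin{enumerate}
\item[(a)] If $C_0\zeta_1\le\lambda\le1$, then $\max_{l,g,h}|\hat W^l_{gh}-W^l_{gh}|\le C_1\kappa\lambda$.
\item[(b)] If $C_0\zeta_2\le\lambda\le1$, then $\max_{l,i,h}|\hat v^l_{ih}-v^l_{ih}|\le C_1\kappa\lambda$.
\end{enumerate}
\end{thm}

The rate $\zeta_1$ improves as the groups grow. For fixed $G$, the aggregated network is estimated consistently whenever $N$ and $k$ both tend to infinity, however slowly $N$ does so. The sampling error is of order $1/N$ because each of the roughly $N^2/2$ pairs of observations contributes information.

\medskip\noindent\textbf{Validity of the aggregated Yule--Walker equations. } The ordinary equations read $\Gamma(m)=\sum_lA^l\Gamma(m-l)$ for $m\ge1$. Taking squared norms of blocks would give a closed system if $\bA$ were independent of the matrices $\Gamma(m-l)$. These matrices are functions of $\bA$, and with feedback each row of $\bA$ affects them through walks of every length. The next proposition shows that the system closes nonetheless.

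\begin{prop}\label{prop:yw}
Assume (A1)--(A3) and $\eta\le c$. With probability $1-\delta$ on $\cS$,
\begin{align}
R(m)&=\sum_{l=1}^dW^lR(m-l)+\ind\{m=0\}\,\Omega+O_\infty(\eta), &&0\le m\le2d,\label{yw}\\
r_i(m)&=\sum_{l=1}^d\theta_i^lR(m-l)+O_\infty(\eta), &&1\le m\le2d,\ 1\le i\le p.\label{ywnode}
\end{align}
Here $(\theta^l_i)_h=\sqrt{k/k_h}\,v^l_{ih}$ and $\Omega_{gh}=\|(\Sigma_\epsilon+\diag(\tau))_{[g][h]}\|_F^2/\sqrt{k_gk_h}$ for some $\tau\in[0,C]^p$.
\end{prop}

Thus $R(\cdot)$ behaves like the autocovariance function of a $G$-dimensional VAR with coefficients $W^l$ and innovation covariance $\Omega$. The second ingredient is that $R(\cdot)$ can be estimated from very few observations. This part makes no use of (A2).

\begin{prop}\label{prop:samp}
Suppose $k_g\le Kk$ for all $g$. Let the data be $n$ independent replicates of any centered stationary Gaussian process, and let their joint covariance matrix have norm at most $K^3$. Each of the following holds with probability at least $1-\delta$.
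\begin{enumerate}
\item[(a)] If $\zeta_1\le1$, then $\hat R(m)=R(m)+O_\infty(\zeta_1)$ for all $|m|\le2d$.
\item[(b)] If $\zeta_2\le1$, then $\hat r_i(m)=r_i(m)+O_\infty(\zeta_2)$ for all $i$ and $1\le m\le2d$.
\end{enumerate}
\end{prop}

\noindent\textbf{Example. } Take $d=1$, $\Sigma_\epsilon=I$ and four groups of equal size. Let group 1 drive groups 2 and 3 with strength $a$, and let group 2 drive group 4 with strength $b$. Equation \eqref{yw} gives $R(0)_{23}\approx a^2$ and $R(1)_{43}\approx a^2b$. A pairwise test therefore reports an effect of group 3 on group 4. Program \eqref{lp} removes this spurious edge without inverting the covariance matrix of group 2.

\medskip\noindent\textbf{Partially recorded groups. } Unrecorded nodes ordinarily confound a Granger analysis. They do not affect the aggregated network if the recorded nodes are a random sample. Suppose that each node is recorded with a known probability $\pi$, independently of everything else, and that the sizes $k_g$ are known. Let $\hat R^{\pi}$ be $\hat R$ computed with the unrecorded series set to zero. Let $\hat R^{\pi/2}$ be the same quantity after each recorded node is further discarded with probability $1/2$.

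\begin{cor}\label{cor:hidden}
Replace $\hat R$ by $\pi^{-2}\{(2-\pi)\hat R^{\pi}-4(1-\pi)\hat R^{\pi/2}\}$ in the definition of $\hat W$. Then Theorem~\ref{thm:est}(a) holds with $\zeta_1/\pi^2$ in place of $\zeta_1$.
\end{cor}

\section{Selection Consistency and Its Limits}\label{sec:sel}

Thresholding the estimates recovers the network. The next result is immediate from Theorem~\ref{thm:est}, since its hypotheses make the estimation error at most $w/3$.

\begin{thm}\label{thm:sel}
Assume (A1)--(A3). Let $0<w\le1$ and $k\ge C\kappa^2w^{-2}\log(p/\delta)$, and take $\lambda=w/(3C_1\kappa)$. Each of the following holds with probability $1-\delta$ on $\cS$.
\begin{enumerate}
\item[(a)] If every non-zero $W^l_{gh}$ is at least $w$ and
\[
N\ge C\kappa\,\sqrt{\log(G/\delta)}\,/\,w,
\]
then $\{(l,g,h):\hat W^l_{gh}>w/2\}$ is exactly the edge set of the aggregated network. In particular, the order of the VAR is recovered.
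\item[(b)] If every non-zero $v^l_{ih}$ is at least $w$ and
\[
N\ge C\kappa\,\sqrt{k\log(p/\delta)}\,/\,w,
\]
then $\{(l,h):\hat v^l_{ih}>w/2\}=\{(l,h):v^l_{ih}>0\}$ for every node $i$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark. } Part (b) recovers the group sparsity pattern treated in Theorem 4.1 of \citet{bsm}. For bounded $s$ and fixed signal strength, the sample size falls from order $k+\log G$ to order $\sqrt{k\log p}$. Their theorem allows arbitrary directions and also estimates them. Ours assumes generic directions, needs no irrepresentable condition, and includes the single time series $n=1$.

\medskip\noindent\textbf{Optimality. } For $\kappa=1$, neither sample size in Theorem~\ref{thm:sel} can be improved by more than a constant factor. The lower bounds are proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $G\ge18$ and $0<w\le1$. Consider models with groups of size $k$, Gaussian coefficients and $\Sigma_\epsilon=I$, which satisfy (A1)--(A3) with $K=4$ and have $\PP(\cS)\ge1-2e^{-k/2}$. There is an absolute constant $c>0$ for which the following hold.
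\begin{enumerate}
\item[(a)] If $nT\le c\sqrt{\log G}/w$, every estimator of the aggregated edge set errs with probability at least $1/2$ in some such model whose non-zero $W^l_{gh}$ equal $w$.
\item[(b)] If $nT\le c\sqrt{k\log p}/w$, every estimator of the parent groups of the nodes errs with probability at least $1/2$ in some such model whose non-zero $v^l_{ih}$ equal $w$.
\item[(c)] In the models used for (a), every estimator $\hat\bA$ has $\EE\|\hat\bA-\bA\|_F^2\ge(1-nT/k)\,\EE\|\bA\|_F^2$.
\end{enumerate}
\end{thm}

By (c), the network is recovered exactly at sample sizes where no estimate of the coefficients is appreciably better than zero.

\medskip\noindent\textbf{Necessity of a condition on the directions. } Without (A2), the dependence on the group size returns. This happens even for well-conditioned systems with a fixed number of groups and edges of fixed strength.

\begin{thm}\label{thm:worst}
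Let $d\ge3$ and $\Sigma_\epsilon=I$, and take $d+1$ groups of even size $k$. There are two families of deterministic $2$-stable systems with the following properties. Every non-zero block satisfies $\|A^l_{[g][h]}\|_F^2/k\ge36^{-d}$. All members of a family have the same network among groups, and the two networks differ in one edge. If $nT\le c\,k^{1-2/d}$, every test between the families errs with probability at least $1/4$ on some member.
\end{thm}

The exponent approaches one as $d$ grows. It resembles the exponent that \citet{kv} found for explained variance in regression with independent samples.

\section{Recovery of the Grouping Structure}\label{sec:groups}

So far the partition has been given. Existing methods learn a partition from block patterns in the coefficients or in the covariances \citep{schaub,gb,martin}. Under (A2) every coefficient has mean zero, and the groups may also have equal variances. We use the squares of the autocovariances instead.

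Split the replicates into four parts of size $\lfloor n/4\rfloor$. Write $Y^t=((X^{t-1})',\ldots,(X^{t-d})')'$, and let $\hat\bG_a$ be the average of $X^T(Y^T)'$ over part $a$. Let $\tilde B$ be the truncated singular value decomposition of $\hat\bG_1\circ\hat\bG_2$ of rank $G$. The estimated partition is obtained by single linkage clustering of the rows of $(\hat\bG_3\circ\hat\bG_4)\tilde B'$ into $G$ clusters.

\begin{thm}\label{thm:groups}
Fix $K$, $d$, $G$ and matrices $W^1,\ldots,W^d$ such that $[W^1:\cdots:W^d]$ has distinct rows. Assume (A1)--(A3), with groups of size $k=p/G$ and $v^l_{ih}=W^l_{gh}$ for $i\in\cG_g$. Let $p\to\infty$.
\begin{enumerate}
\item[(a)] If $n/(\sqrt p\,\log^2p)\to\infty$, the estimated partition is exactly correct with probability $1-o(1)$ on $\cS$.
\item[(b)] There is such a model with $G=4$, $d=1$ and $\PP(\cS)\to1$ in which, if $nT\le c\sqrt{p\log p}$ and $p$ is large, every estimator errs with probability at least $1/2$ for some partition.
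\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:groups}. Since the recovery in (a) is exact, Theorem~\ref{thm:sel}(a) can then be applied to the same data. Both the groups and the network among them are obtained with no prior grouping information.

\section{Discussion}

With generic directions, a grouped VAR has three levels of difficulty. Edges between groups need a sample size that is free of $k$. Edges from a group to a node, and group membership, need about $\sqrt k$ observations. The coefficients need at least of order $k$. The first two levels are accessible because the model induces a second VAR, on the groups, whose second moments can be read from Gram matrices.

The main restriction is that the coefficients are centered. Each individual series is then close to white noise, as the proof of Lemma~\ref{lem:cav} shows. Strong own-lag effects, non-zero block means and panel fixed effects are not covered. We also do not know whether the factor $\sqrt s$ is needed when innovations are correlated across groups. The bounds in Theorem~\ref{thm:groups} differ by a logarithmic factor, and the behavior of the estimates at moderate group sizes remains to be examined numerically.

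\appendix
\section{Auxiliary Lemmas}\label{app:aux}

Let $J(z)$ be the $dp\times p$ matrix that stacks $zI,\ldots,z^dI$, so that $\cA=I-\bA J$. Put $H=\cA^{-1}$ and, on the unit circle, $F=H\Sigma_\epsilon H^*$. Integrals are taken over the unit circle with total mass one. With $Y^t$ as in Section~\ref{sec:groups},
\[
\Gamma(m)=\int z^{-m}F,\qquad S(m):=\EE[Y^t(X^{t-m})'\mid\bA]=\int z^{-m}JF .
\]
The covariance matrix of $Y^t$ is $\Sigma=[S(1):\cdots:S(d)]$. Let $\bR$ be the $dG\times dG$ matrix whose $(l,m)$ block is $R(m-l)$.

\begin{lem}[Spectral bounds]\label{lem:spec}
On $\cS$, the covariance matrix of any stretch of the process has eigenvalues in $[c,K^3]$, and $\bR\succeq cI$.
\end{lem}
\begin{proof}
The eigenvalues of $F(z)$ lie between $K^{-1}(1+\sqrt dK)^{-2}$ and $K^3$. These bounds pass to the block Toeplitz covariance matrices by Parseval's identity, as in \citet[Proposition 3.2]{bsm}. For a row vector $\Delta=(\Delta^l_h)$, let $Q$ be the diagonal matrix equal to $\Delta^l_h/\sqrt{k_h}$ on the coordinates of group $h$ at lag $l$. Then $\Delta\bR\Delta'=\tr(\Sigma Q\Sigma Q)\ge c\|Q\|_F^2=c\|\Delta\|^2$.
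\end{proof}

Let $a_i'$ be row $i$ of $\bA$ and let $D_i=\EE a_ia_i'$. This matrix is diagonal, with $\|D_i\|\le K/k$ and $\tr D_i\le K$.

\begin{lem}[Forms in one row]\label{lem:forms}
Suppose $\eta\le1$. Let the complex vector $x$ and matrix $M$ be functions of the rows of $\bA$ other than row $i$. With probability at least $1-(\delta/p)^{10}$,
\[
|a_i'x|\le C\eta\|x\|,\qquad|a_i'Ma_i-\tr(D_iM)|\le C\eta\|M\| .
\]
\end{lem}
\begin{proof}
Write $a_i=D_i^{1/2}\xi$, where $\xi$ is isotropic and sub-Gaussian. This gives the first bound. The Hanson--Wright inequality states that $|\xi'B\xi-\tr B|\le C(\sqrt u\|B\|_F+u\|B\|)$ with probability at least $1-2e^{-u}$. It holds for independent sub-Gaussian coordinates \citep{rv}. It also holds under dimension-free Lipschitz concentration \citep[Theorem 2.3]{adamczak}, which covers products of spheres. Apply it to the real and imaginary parts of $B=D_i^{1/2}MD_i^{1/2}$, using $\|B\|\le K\|M\|/k$ and $\|B\|_F\le K\|M\|/\sqrt k$.
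\end{proof}

We use this lemma at most $Cp^4$ times. When $\eta\le c$, the dimension $p$ is large, and the total failure probability is below $\delta$.

\begin{lem}[Gaussian inequalities]\label{lem:gauss}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] If $f$ is a locally Lipschitz function of a Gaussian vector whose covariance is $O(1)$, then $\|f-\EE f\|_{L^q}\le C\sqrt q\,\big\|\|\nabla f\|\big\|_{L^q}$.
\item[(ii)] If the entries of an $N\times k_1$ matrix $\cX$ form a centered Gaussian vector whose covariance is $O(1)$, then $\big\|\|\cX\|\big\|_{L^q}\le C(\sqrt N+\sqrt{k_1}+\sqrt q)$.
\item[(iii)] Let $(x,y)\in\RR^p\times\RR^{dp}$ be centered Gaussian with covariance $O(1)$, and let $\hat\Gamma$ be the average of $n$ independent copies of $xy'$. If the rows and columns of a fixed matrix $M$ have norm at most $\mu$, then
\[
\EE\|M\circ(\hat\Gamma-\EE\hat\Gamma)\|\le C\Big(\mu\sqrt{\frac{\log p}{n}}+\|M\|\frac{\log p\,\log(np)}{n}\Big).
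\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) is the inequality of Maurey and Pisier \citep{pisier}. For (ii), each form $u'\cX v$ with unit vectors $u,v$ is Gaussian with bounded variance; take a union bound over nets of the two spheres. Part (iii) is Theorem 1.1 of \citet{cgt}, applied to $(x,y)$ and the symmetric mask with off-diagonal blocks $M$ and $M'$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

We use the leave-one-out method of random matrix theory. Let $\bA_i$ be $\bA$ with row $i$ replaced by zero. Define $\cA_i,H_i,F_i,S_i(m),\Sigma_i$ from $\bA_i$ in the same way as above. They are independent of $a_i$. The last three are set to zero if that system is unstable.

\begin{lem}\label{lem:cav}
Assume (A1)--(A3) and $\eta\le c$. With probability $1-\delta$ on $\cS$, the following hold for every $i$. First, $\|H_i(z)\|\le5K^2$ for $|z|\le1$, and $\|F(z)-F_i(z)\|_*\le C$ for $|z|=1$. Second, there is $\tau_i\in[0,C]$ such that
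\begin{equation}\label{row}
e_i'\Gamma(m)=a_i'S_i(m)+\ind\{m=0\}\,e_i'(\Sigma_\epsilon+\tau_iI)+O(\eta)\qquad\text{for all }m\ge0 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: deleting a row preserves stability.} Let $\varrho_i$ be the largest radius $\varrho\le1$ such that the least singular value of $\cA_i(z)$ is at least $1/(5K^2)$ on $|z|\le\varrho$. It is positive and independent of $a_i$. On this disc put $\phi_i=a_i'JH_ie_i$.

On $\cS$, the functions $H_i$ and $\phi_i$ are $C$-Lipschitz on the disc. Lemma~\ref{lem:forms}, applied on a net of mesh $1/p$, gives $\sup|\phi_i|\le C\eta\le1/2$. The other forms in $a_i$ below are controlled uniformly in $z$ by the same argument.

Since $\cA_i-\cA=e_ia_i'J$,
\begin{equation}\label{res}
H-H_i=He_i\,a_i'JH_i=H_ie_i\,a_i'JH .
\end{equation}
The first identity gives $H_ie_i=(1-\phi_i)He_i$. Also $a_i'JH=e_i'(H-I)$. The second identity then gives
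\[
\|H_i\|\le K+\tfrac32K(K+1)\le4K^2\qquad\text{on }|z|\le\varrho_i .
\]
By continuity, $\varrho_i=1$. By \eqref{res}, $F-F_i$ has rank at most two and bounded norm, so its nuclear norm is bounded.

\emph{Step 2: one row of the spectral density.} Let $|z|=1$ and let $b$ be the row vector $a_i'JH_i$. We have $e_i'H_i=e_i'$, because $e_i'\cA_i=e_i'$. Step 1 gives $H=H_i+H_ie_ib+O(\eta)$, and so $e_i'H=e_i'+b+O(\eta)$. Therefore
\[
e_i'F=a_i'JF_i+e_i'\Sigma_\epsilon H_i^*+\big(e_i'\Sigma_\epsilon b^*+b\Sigma_\epsilon b^*\big)e_i'H_i^*+O(\eta).
\]
By Lemma~\ref{lem:forms}, $b\Sigma_\epsilon e_i=O(\eta)$ and $b\Sigma_\epsilon b^*=\tr(D_iJF_iJ^*)+O(\eta)$. Replacing $F_i$ by $F$ in this trace costs $O(1/k)$. Define
\[
f_h(z)=\frac{\tr(P_hF(z))}{k_h},\qquad\tau_i(z)=\tr(D_iJFJ^*)=\sum_{l,h}v^l_{ih}f_h(z).
\]
We obtain
\begin{equation}\label{rowF}
e_i'F=a_i'JF_i+e_i'\big(\Sigma_\epsilon+\tau_i(z)I\big)H_i^*+O(\eta).
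\end{equation}

\emph{Step 3: $\tau_i(z)$ is nearly constant.} Multiply \eqref{rowF} by $e_i$. Since $H_i^*e_i=e_i$ and $a_i'JF_ie_i=b\Sigma_\epsilon e_i$, we get $F_{ii}(z)=(\Sigma_\epsilon)_{ii}+\tau_i(z)+O(\eta)$. Averaging over each group gives
\[
f(z)=\bar\sigma+Vf(z)+O_\infty(\eta),\qquad V_{gh}=\frac1{k_g}\sum_{i\in\cG_g}\sum_lv^l_{ih}\ge0 ,
\]
where $\bar\sigma_g\ge1/K$ does not depend on $z$. For small $\eta$, it follows that $1/(2K)\le f_g\le K^3$ and, coordinatewise,
\[
Vf(1)\le f(1)-\frac1{2K}\le\Big(1-\frac1{2K^4}\Big)f(1).
\]
So $V$ is a strict contraction for the norm $\max_g|x_g|/f_g(1)$. The relation $f(z)-f(1)=V(f(z)-f(1))+O_\infty(\eta)$ now yields $f(z)-f(1)=O_\infty(\eta)$. Hence $\tau_i(z)=\tau_i+O(\eta)$, with $\tau_i:=\tau_i(1)\in[0,C]$.

Finally, $H_i$ is analytic on the closed disc and $H_i(0)=I$. Thus $\int z^{-m}H_i^*=\ind\{m=0\}I$ for $m\ge0$. Integrating \eqref{rowF} against $z^{-m}$ proves \eqref{row}.
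\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:yw}]
Multiply \eqref{row} by $P_h$ and take squared norms. All vectors involved are bounded. For $m=0$, the cross term is a bounded combination of the linear forms $a_i'S_i(0)P_h\Sigma_\epsilon e_i$ and $a_i'S_i(0)P_he_i$, so it is $O(\eta)$. By Lemma~\ref{lem:forms} and the bound $\|S(m)-S_i(m)\|_*\le C$,
\[
a_i'S_i(m)P_hS_i(m)'a_i=\tr\big(D_iS(m)P_hS(m)'\big)+O(\eta).
\]
The blocks of $S(m)$ are $\Gamma(m-l)$, $1\le l\le d$. Consequently
\[
\|\Gamma(m)_{i[h]}\|^2=\sum_{l,h'}v^l_{ih'}\sqrt{\frac{k_h}{k_{h'}}}\,R(m-l)_{h'h}
+\ind\{m=0\}\,\|P_h(\Sigma_\epsilon+\tau_iI)e_i\|^2+O(\eta).
\]
Multiplying by $\sqrt{k/k_h}$ gives \eqref{ywnode}. Summing over $i\in\cG_g$ and dividing by $\sqrt{k_gk_h}$ gives \eqref{yw}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samp}]
\emph{The mean.} Let $\cX_1$ be $\cX_{0,g}$ or $x_i$, and let $\cX_2=\cX_{m,h}$. Denote their numbers of columns by $p_1,p_2$, and put $Q_j=\cX_j\cX_j'$. Let $\Xi_{ab}$ be the covariance between row $a$ of $\cX_1$ and row $b$ of $\cX_2$. Then $\Xi:=\Xi_{aa}$ is the relevant block of $\Gamma(m)$. Isserlis' formula gives
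\[
\EE\langle Q_1-\EE Q_1,\,Q_2-\EE Q_2\rangle=N^2\|\Xi\|_F^2+\sum_{a,b}\langle\Xi_{ab},\Xi_{ba}\rangle .
\]
The last sum is bounded by the squared Frobenius norm of an $Np_1\times Np_2$ matrix with bounded spectral norm. It is therefore $O(N\sqrt{p_1p_2})$.

For symmetric $B$ with $\|B\|_F=1$, the variable $\langle B,Q_j\rangle$ is a quadratic form in a standard Gaussian vector. Its matrix has spectral norm $O(1)$ and Frobenius norm $O(\sqrt{p_j})$. Its variance is thus $O(p_j)$, and
\begin{equation}\label{quad}
\PP\big(|\langle B,Q_j-\EE Q_j\rangle|>C(\sqrt{p_ju}+u)\big)\le2e^{-u}.
\end{equation}
By stationarity $\EE Q_j\in\cT$, so $\Pi Q_j=\Pi(Q_j-\EE Q_j)$. The projection removes $\dim\cT\le N$ coordinates, each of which contributes $O(\sqrt{p_1p_2})$ to the expected inner product. Hence
\begin{equation}\label{mean}
\EE\langle\Pi Q_1,\Pi Q_2\rangle=N^2\|\Xi\|_F^2+O(N\sqrt{p_1p_2}).
\end{equation}
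The bias is $O(1/N)$ in (a) and $O(\sqrt k/N)$ in (b). The same calculation gives $\EE\|Z_{m,h}\|_F^2\le CN^2$.

\emph{Fluctuations in (a).} By polarization it suffices to control $f^2$, where $f=\|Z_{0,g}\pm Z_{m,h}\|_F$. As a function of the data, $f$ satisfies
\[
\|\nabla f\|\le2\|\cX_{0,g}\|/\sqrt{k_g}+2\|\cX_{m,h}\|/\sqrt{k_h}.
\]
Take $q=C\log(G/\delta)$, which is $O(k)$ since $\eta\le1$. Lemma~\ref{lem:gauss}(i) and (ii) give
\[
\|f-\EE f\|_{L^q}\le C\sqrt q\,\big(1+\sqrt{N/k}\big)\le CN\zeta_1 .
\]
Also $\EE f\le CN$. By Markov's inequality, $|f^2-\EE f^2|\le CN^2\zeta_1$ with probability at least $1-e^{-q}$. A union bound over $g,h,m$ and the sign proves (a).

\emph{Fluctuations in (b).} Let $f=x_i'(\Pi Q_2)x_i=\langle\Pi(x_ix_i'),Q_2\rangle$. Then
\[
\|\nabla f\|\le2\|\Pi Q_2\|\,\|x_i\|+2\|x_i\|^2\|\cX_2\| .
\]
Take $q=C\log(p/\delta)$, which is $O(N)$ since $\zeta_2\le1$. The norm $\|\Pi Q_2\|$ is at most $\|Q_2-\EE Q_2\|$ plus the Frobenius norm of the projection of $Q_2-\EE Q_2$ onto $\cT$. Apply \eqref{quad} over nets of $\{uu':\|u\|=1\}$ and of the unit sphere of $\cT$, each of cardinality at most $e^{CN}$. This bounds $\|\Pi Q_2\|$ in $L^{2q}$ by $C(\sqrt{Nk}+N)$. Lemma~\ref{lem:gauss} and H\"older's inequality then give
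\[
N^{-2}\|f-\EE f\|_{L^q}\le C\big(\sqrt{qk}/N+\sqrt{q/N}\big)\le C\zeta_2 .
\]
The last step uses that $\sqrt{q/N}$ is the geometric mean of $\sqrt{qk}/N$ and $\sqrt{q/k}$. Markov's inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
For large $C_0$, the hypotheses of Propositions~\ref{prop:yw} and \ref{prop:samp} hold with $\delta/3$ in place of $\delta$. We apply the latter conditionally on $\bA$, using Lemma~\ref{lem:spec}.

Let $(\theta,\zeta)$ be $((W^l_{g:})_l,\zeta_1)$ in (a) and $((\theta^l_i)_l,\zeta_2)$ in (b). Then $\|\theta\|_1\le C$ and $\zeta\ge\zeta_1$. The two propositions give $y(m)-\sum_l\theta^l\hat R(m-l)=O_\infty(\zeta)$, so $\theta$ is feasible in \eqref{lp} when $C_0$ is large. Let $\theta+\Delta$ be a solution. Then $\|\Delta\|_1\le2\|\theta\|_1\le C$ and
\begin{equation}\label{ubound}
u(m):=\sum_{l=1}^d\Delta^lR(m-l)=O_\infty(\lambda),\qquad1\le m\le2d .
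\end{equation}

\emph{General $\Sigma_\epsilon$.} Since $\theta$ has at most $s$ non-zero entries and $\|\theta+\Delta\|_1\le\|\theta\|_1$, we have $\|\Delta\|_1\le2\sqrt s\|\Delta\|$. By Lemma~\ref{lem:spec} and \eqref{ubound},
\[
c\|\Delta\|^2\le\Delta\bR\Delta'\le C\lambda\|\Delta\|_1\le C\lambda\sqrt s\,\|\Delta\| .
\]
Thus $\|\Delta\|_\infty\le C\sqrt s\,\lambda$.

\emph{Block diagonal $\Sigma_\epsilon$.} Now $\Omega$ is diagonal with $\Omega_{gg}\ge K^{-2}$. By (A1) and (A3), the matrices $W^l$ have bounded row and column sums. For $|r|\le d$, put
\[
B(r)=R(r)-\sum_{j=1}^dR(r+j)(W^j)' .
\]
Transposing \eqref{yw} gives $B(r)=O_\infty(\eta)$ for $r<0$ and $B(0)=\Omega+O_\infty(\eta)$. For $1\le r\le d$, apply \eqref{yw} to $R(r)$ and to each $R(r+j)$. This gives $B(r)=\sum_lW^lB(r-l)+O_\infty(\eta)$. By induction,
\[
B(r)=\Psi_r\Omega+O_\infty(\eta),
\]
where $\Psi_r=0$ for $r<0$, $\Psi_0=I$, and $\Psi_r=\sum_lW^l\Psi_{r-l}$ for $r\ge1$. For $1\le m\le d$, it follows that
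\[
u(m)-\sum_{j=1}^du(m+j)(W^j)'=\sum_{l=1}^d\Delta^lB(m-l)=\Big(\Delta^m+\sum_{l<m}\Delta^l\Psi_{m-l}\Big)\Omega+O_\infty(\eta).
\]
The left side is $O_\infty(\lambda)$ by \eqref{ubound}. The matrices $\Psi_r$, $r\le d$, have bounded column sums. Induction on $m$ gives $\Delta^m=O_\infty(\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
Let $\beta_i$ be the indicator that node $i$ is recorded. Given $\bA$ and $\beta$, Proposition~\ref{prop:samp} applies to the process $(\beta_iX^t_i)$. Hence
\[
\hat R^\pi(m)_{gh}=\frac1{\sqrt{k_gk_h}}\sum_{i\in\cG_g,\,j\in\cG_h}\beta_i\beta_j\Gamma(m)_{ij}^2+O(\zeta_1).
\]
The main term depends on at most $2Kk$ indicators, and each changes it by $O(1/k)$. By McDiarmid's inequality it is within $O(\eta)$ of its mean, simultaneously for all $g,h,m$, with probability at least $1-\delta/8$.

Split $R(m)=R_1+R_2$, where $R_1$ collects the terms with $i=j$. Then $\hat R^\pi(m)=\pi R_1+\pi^2R_2+O_\infty(\zeta_1)$, and likewise for $\pi/2$. The stated combination equals $R_1+R_2+O_\infty(\zeta_1/\pi^2)$. The proof of Theorem~\ref{thm:est}(a) uses the data only through this bound.
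\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

Write $\nu=nT$. We use Fano's inequality in the following form. If each of $L$ distributions has Kullback--Leibler divergence at most $\gamma$ from a common reference, then any rule for identifying them has average error at least $1-(\gamma+\log2)/\log L$.

We also use two Gaussian facts. For $V_1,V_2\succeq I$, the sum of the two divergences between $N(0,V_1)$ and $N(0,V_2)$ is
\begin{equation}\label{kl}
\tfrac12\tr\big(V_1^{-1}(V_1-V_2)V_2^{-1}(V_1-V_2)\big)\le\tfrac12\|V_1-V_2\|_F^2 .
\end{equation}
If $Q$ is the average of $k$ independent copies of $xx'$, where $x\sim N(0,V)$, then
\begin{equation}\label{wish}
\EE\|Q-V\|_F^2=\big((\tr V)^2+\|V\|_F^2\big)/k\le2(\tr V)^2/k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all the models below, only nodes of group 1 have parents. The parents act at lag one and lie outside group 1. So $H(z)=I+zA^1$. The standard bound for Gaussian matrices gives $\|A^1\|\le3$ with probability at least $1-2e^{-k/2}$.

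Reveal groups $2,\ldots,G$ at time $0$ as well. Let $\cX_h$ be the $\nu\times k$ matrix of lagged values of group $h$, and let $Q_h=\cX_h\cX_h'/k$. Given groups $2,\ldots,G$, and after integrating out the coefficients, the paths of the nodes in group 1 are independent. A node with parent group $h$ and strength $w$ has law $N(0,I+wQ_h)$.

(a) In model $h\in\{2,\ldots,G\}$, every node of group 1 has parent group $h$. In the reference, these nodes have law $N(0,(1+w)I)$ instead. The eigenvalues $x_j$ of $(I+wQ_h)/(1+w)$ are at least $1/(1+w)$, and $x-1-\log x\le(x-1)^2/x$. By \eqref{wish}, the divergence is
\[
\frac k2\,\EE\sum_j(x_j-1-\log x_j)\le\frac{kw^2}{2}\,\EE\|Q_h-I\|_F^2\le w^2\nu^2 .
\]
Apply Fano's inequality with $L=G-1$.

(b) In the reference, every node of group 1 has parent group 2. In each alternative, one of these nodes has a parent group $h\ge3$ instead. By \eqref{kl} and \eqref{wish}, the divergence is at most $2w^2\nu^2/k$. Apply Fano's inequality with $L=k(G-2)\ge\max(16,p/2)$.

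(c) The data involve each vector $A^1_{i[h]}$ only through its projection onto the row space of $\cX_h$. That space has dimension at most $\nu$. Given the data, the orthogonal component is centered Gaussian with expected squared norm at least $(1-\nu/k)w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{The two families.} Let $\rho=1/6$. For $\sigma=\pm1$, define a process on nodes $0,\ldots,d$ from independent standard Gaussian innovations by
\[
x^t_0=\epsilon^t_0,\qquad x^t_j=\epsilon^t_j-\rho\,\epsilon^{t-1}_{j-1}\quad(0<j<d),\qquad
x^t_d=\epsilon^t_d-\rho\,\epsilon^{t-1}_{d-1}+\sigma\rho^d\epsilon^{t-d}_0 .
\]
Solving for the innovations shows that this is a VAR. Its coefficients are $A^l_{j,j-l}=-\rho^l$ for $l<d$ and $A^d_{d,0}=-(1-\sigma)\rho^d$, and all others vanish. The edge $0\to d$ is present exactly when $\sigma=-1$. Moreover $\|H(z)-I\|\le\rho+\rho^d$ on the unit disc. So the system is $2$-stable and $\|F(z)-I\|\le1/2$.

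Take $k/2$ independent copies of this process and $k/2$ copies of white noise on $d+1$ nodes. Let group $j$ consist of the $k$ nodes labelled $j$, and rotate each group by an orthogonal matrix. As the rotations vary, we obtain one family for each $\sigma$. Rotations preserve $\Sigma_\epsilon=I$, stability and the block norms, so the families have the stated properties.

Let $\PP_\sigma$ be the law of the data under independent Haar rotations. It suffices to prove, for $\nu\le k$, that
\begin{equation}\label{tv}
\mathrm{TV}(\PP_+,\PP_-)\le Ck(\nu/k)^{d/2}.
\end{equation}

\emph{Reduction to one copy.} Change the sign in one copy at a time. By Haar invariance, we may first rotate, within each group, the $k'=k/2+1$ coordinates belonging to that copy and to the white noise. All remaining operations are the same for both signs. It is therefore enough to bound the distance on these coordinates by $C(\nu/k)^{d/2}$.

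Let $I+M_\sigma$ be the covariance matrix of the data from one copy. It has $(d+1)^2$ blocks of order $\nu$, and $\|M_\sigma\|\le1/2$. Given the rotations, the covariance on the coordinates under study is $I+UM_\sigma U'$. Here $U=\bigoplus_j(I_\nu\otimes u_j)$, and the $u_j$ are independent uniform unit vectors in $\RR^{k'}$.

Let $L_\sigma$ be the density of this mixture with respect to $N(0,I)$. The densities of $N(0,I+\Delta_1)$ and $N(0,I+\Delta_2)$ have inner product $\det(I-\Delta_1\Delta_2)^{-1/2}$ in $L^2(N(0,I))$ when $\|\Delta_1\|,\|\Delta_2\|<1$. Hence $\|L_+-L_-\|_{L^2}^2=\EE\Phi(r)$, where
\[
\Phi(r)=\sum_{\sigma,\sigma'}\sigma\sigma'f_{\sigma\sigma'}(r),\qquad
f_{\sigma\sigma'}(r)=\det(I-M_\sigma\Lambda M_{\sigma'}\Lambda)^{-1/2},\qquad\Lambda=\bigoplus_{j=0}^dr_jI_\nu .
\]
The $r_j$ are independent, and each is the inner product of two independent uniform unit vectors in $\RR^{k'}$. They are symmetric, so we may replace $\Phi$ by its average $\bar\Phi$ over all sign changes of the coordinates.

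For complex $r$ with $\|r\|_\infty\le1$, the matrix $M_\sigma\Lambda M_{\sigma'}\Lambda$ has spectral norm at most $1/4$ and nuclear norm at most $\nu\|r\|^2/4$. The power series of $\log\det$ shows that $\bar\Phi$ is analytic there, with
\begin{equation}\label{phib}
|\bar\Phi(r)|\le4\exp(\nu\|r\|^2/6).
\end{equation}

\emph{The order of vanishing.} The non-zero off-diagonal blocks of $M_\sigma$ are $(j,j+1)$, $(0,d)$, $(1,d)$ and their transposes. The blocks $(0,d)$ and $(1,d)$ are proportional to $\sigma$. Apart from these and their transposes, no block depends on $\sigma$. This uses $d\ge3$. In particular, $\Phi(r)=0$ if $r_0=r_1=0$.

Next suppose $r_j=0$ for some $2\le j\le d$. Then node $j$ can be deleted from both matrices. After this deletion, $M_-$ is obtained from $M_+$ by changing the signs of nodes $j+1,\ldots,d$. Thus $f_{--}(r)=f_{++}(r)$ and $f_{+-}(r)=f_{-+}(r)=f_{++}(\tilde r)$, where $\tilde r$ is $r$ with these signs changed. So $\bar\Phi(r)=0$.

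The function $\bar\Phi$ is even in each coordinate. Every monomial in its expansion is therefore divisible by $r_2^2\cdots r_d^2$ and by one of $r_0^2,r_1^2$. It has degree at least $2d$. If $0<\nu\|r\|^2\le1$, apply the Schwarz lemma to $z\mapsto\bar\Phi(zr)$ on the disc of radius $1/(\sqrt\nu\|r\|)$. Together with \eqref{phib}, this gives in all cases
\[
|\bar\Phi(r)|\le5(\nu\|r\|^2)^d\exp(\nu\|r\|^2/6).
\]
The even moments of $r_j$ are at most those of $N(0,1/k')$. We may thus bound the expectation by replacing $\|r\|^2$ with $\chi^2_{d+1}/k'$. Since $\nu\le2k'$, we get $\EE\Phi(r)\le C(\nu/k)^d$. Summing the resulting distances over the $k/2$ copies proves \eqref{tv}.
\end{proof}

\section{Proof of Results on the Grouping Structure}\label{app:groups}

\begin{proof}[Proof of Theorem~\ref{thm:groups}(a)]
Constants may now depend on $G$ and the $W^l$. Take $\delta=1/p$, so that $\eta\asymp\sqrt{\log p/p}$, and work on the event of Lemma~\ref{lem:cav}. Put $\bG=[\Gamma(1):\cdots:\Gamma(d)]$ and $B=\bG\circ\bG$. For $i\in\cG_g$, let $\mu_g$ be the diagonal of $\Sigma D_i\Sigma$, written as a row. It depends on $i$ only through $g$. Let $\bar B$ have row $\mu_g$ at every $i\in\cG_g$, and put $E=B-\bar B$. Since $\|\mu_g\|_\infty\le C/p$, the matrix $\bar B$ has bounded norm. Its rank is at most $G$.

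\emph{Step 1: separation.} Let $w_g$ be row $g$ of $[W^1:\cdots:W^d]$. Summing the entries of $\mu_g$ over each group and lag gives the vector $w_g\bR$. Let $g\ne h$ and $x=\mu_g-\mu_h$. By Lemma~\ref{lem:spec} and the Cauchy--Schwarz inequality, $k\|x\|^2\ge c$. Hence
\begin{equation}\label{sep}
\|x\bar B'\|^2\ge k\big(\langle\mu_g,x\rangle^2+\langle\mu_h,x\rangle^2\big)\ge k\|x\|^4/2\ge c/p .
\end{equation}

\emph{Step 2: $B$ is close to $\bar B$.} By \eqref{row}, $\bG_{i:}=a_i'\Sigma_i+O(\eta)$. Lemma~\ref{lem:forms} then gives $\|\bG\|_\infty\le C\eta$. It follows that $\|E\|_\infty\le C\eta^2$ and $\|B_{i:}\|\le C\eta$. If a vector $b$ is determined by the rows other than $i$, the same lemma with $M=\Sigma_i\diag(b)\Sigma_i$ gives
\begin{equation}\label{test}
|\langle E_{i:},b\rangle|\le C\eta\|b\|_\infty .
\end{equation}
Here we also used $\|\Sigma-\Sigma_i\|_*\le C$.

Define $\bG^{(i)},\mu_g^{(i)},E^{(i)}$ from the autocovariances of $\bA_i$, keeping the matrices $D_j$ unchanged. The nuclear norm bound of Lemma~\ref{lem:cav} gives $\|\bG-\bG^{(i)}\|_F\le C$ and $\|\mu_g-\mu_g^{(i)}\|_1\le C/p$. The sum of the absolute entries of $E-E^{(i)}$ is therefore at most
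\[
\|\bG-\bG^{(i)}\|_F\,\|\bG+\bG^{(i)}\|_F+C\le C\sqrt p .
\]
Clip the entries of $E^{(i)}$ at the level $C\eta^2$ that bounds $\|E\|_\infty$. This does not increase that sum, and it preserves independence from $a_i$. Applying \eqref{test} to the rows of the clipped matrix yields
\[
\|E\|^2\le\max_i\sum_j|\langle E_{i:},E_{j:}\rangle|\le Cp\eta^3+C\eta^2\sqrt p\le C\,\frac{\log^{3/2}p}{\sqrt p}.
\]
Similarly, \eqref{test} with $b=\mu_h^{(i)}$ gives $|\langle E_{i:},\mu_h\rangle|\le C\eta/p$. Thus
\begin{equation}\label{rowerr}
\max_i\|E_{i:}\bar B'\|\le C\eta/\sqrt p .
\end{equation}

\emph{Step 3: sampling errors.} Condition on $\bA$ and write
\[
\hat\bG_1\circ\hat\bG_2-B=\hat\bG_1\circ(\hat\bG_2-\bG)+\bG\circ(\hat\bG_1-\bG).
\]
By Lemma~\ref{lem:gauss}(ii), with probability tending to one, $\|\hat\bG_1\|\le C(1+p/n)$ and all rows and columns of $\hat\bG_1$ have norm at most $C\sqrt{1+p/n}$. Apply Lemma~\ref{lem:gauss}(iii) to both terms, conditionally on $\hat\bG_1$ for the first. Under the assumption on $n$, their norms are $o_P(1/\log p)$. Since $\bar B$ has rank at most $G$, Step 2 gives
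\begin{equation}\label{operr}
\|\tilde B-\bar B\|\le2\|\hat\bG_1\circ\hat\bG_2-\bar B\|=o_P(1/\log p).
\end{equation}

Now condition also on the first two parts of the sample, and let $v$ be one of the $G$ right singular vectors of $\tilde B$. Each row of $\hat\bG_3$ and $\hat\bG_4$ has covariance $O(1/n)$. Hence $(\hat\bG_3\circ\hat\bG_4-B)_{i:}\,v$ is centered, with variance at most $C(n^{-2}+\eta^2/n)$. It is a Gaussian polynomial of degree four. By hypercontractivity, its $L^q$ norm is at most $q^2$ times its $L^2$ norm. Taking $q\asymp\log p$ gives
\begin{equation}\label{fresh}
\max_i\big\|(\hat\bG_3\circ\hat\bG_4-B)_{i:}\tilde B'\big\|=O_P\big((n^{-1}+\eta n^{-1/2})\log^2p\big)=o_P(p^{-1/2}).
\end{equation}

Combine \eqref{rowerr}, \eqref{operr}, \eqref{fresh} and $\|B_{i:}\|\le C\eta$. Uniformly over $g$ and $i\in\cG_g$, row $i$ of $(\hat\bG_3\circ\hat\bG_4)\tilde B'$ equals $\mu_g\bar B'+o_P(p^{-1/2})$. By \eqref{sep}, with probability tending to one, all distances within groups are smaller than all distances between groups. Single linkage then returns the true partition.
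\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}(b)]
Take Gaussian coefficients, $\Sigma_\epsilon=I$, and $W^1_{21}=2$, $W^1_{31}=1$, $W^1_{42}=1/3$, with all other entries zero. The rows of $W^1$ are distinct. Since $(A^1)^3=0$ and $\|A^1\|$ is bounded with probability tending to one, $\PP(\cS)\to1$ for a suitable $K$.

Reveal the members of groups 1 and 2 and their entire paths. With the notation of Appendix~\ref{app:lower}, the remaining nodes are conditionally independent. Their laws are $N(0,I+Q_1)$ in group 3 and $N(0,I+Q_2/3)$ in group 4. By \eqref{wish}, $\EE\|Q_1-I\|_F^2\le2\nu^2/k$. Applying \eqref{wish} twice, first conditionally on group 1, gives $\EE\|Q_2-3I\|_F^2\le C\nu^2/k$.

Fix a reference partition, and consider the $k^2$ partitions obtained by exchanging one node of group 3 with one node of group 4. By \eqref{kl}, each has divergence at most $C\nu^2/k$ from the reference. Fano's inequality completes the proof.
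\end{proof}

\end{document}
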